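\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{construction}[thm]{Construction}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{assump}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\rw}{\mathrm{rw}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}

\title{The Hidden Convexity of Spectral Clustering, Term by Term}
\author{Claude}
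\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering embeds the vertices of a graph in Euclidean space and then groups the
embedded points. Voss, Belkin and Rademacher proved that, for a graph with $k$ connected
components, the cluster directions are exactly the local maxima on the unit sphere of the
average of a contrast function $g$ over the projected data, provided that $g(\sqrt t)$ is
strictly convex.

We give a short proof of this theorem for all such contrasts and all three standard graph
Laplacians. Subtracting a chord from $g(\sqrt t)$ changes the objective only by a constant.
For a suitable chord, each cluster direction then locally maximizes every term of the
objective separately. The proof uses no derivatives, no comparison of slopes, and nothing
about convex functions beyond their definition.
\end{abstract}

\textbf{keywords:} spectral clustering, contrast functions, strict convexity, basis recovery

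\section{Introduction}

A common way to divide a data set into $k$ groups is to build a similarity graph on it, map
the $n$ vertices to points $\vx_1,\dots,\vx_n\in\R^k$ using eigenvectors of a graph
Laplacian, and cluster these points. When the groups are the connected components of the
graph, the points lie on $k$ mutually orthogonal rays, one for each group. Clustering then
amounts to finding the directions $\vz_1,\dots,\vz_k$ of the rays.

Voss, Belkin and Rademacher~\cite{VBR} find these directions by maximizing
$F_g(\vu)=\frac1n\sum_i g(|\vu\cdot\vx_i|)$ over unit vectors $\vu$. Their main theorem
makes two assertions about every contrast $g$ for which $t\mapsto g(\sqrt t)$ is strictly
convex:
\begin{enumerate}
\item \emph{No spurious maxima:} every local maximum of $F_g$ is one of the $\pm\vz_j$.
\item \emph{No missing clusters:} every $\pm\vz_j$ is a strict local maximum of $F_g$.
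\end{enumerate}
The first follows quickly from their observation that $F_g$ is strictly convex in the
squares of the hidden coordinates. The work lies in the second. As $\vu$ leaves $\vz_j$,
some terms of $F_g$ typically rise while others fall, and the losses must be shown to
exceed the gains. In \cite[Lemma~16]{VBR}, the problem is moved to a simplex and the change
in the objective is expanded into two weighted families of difference quotients. The
largest quotient of one family is compared with the smallest of the other by means of two
auxiliary lemmas, and the weights are then shown to balance.\footnote{Statement numbers in
\cite{VBR} refer to the long arXiv version.}

Our proof removes the competition between terms. The mean of $(\vu\cdot\vx_i)^2$ does not
depend on $\vu$, so $g(s)$ may be replaced by $g(s)-\alpha-\beta s^2$. We choose $\alpha$
and $\beta$ so that the new contrast vanishes at $0$ and at the smallest norm of a point in
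the $j$th cluster. After this replacement \emph{no term rises}, and the second assertion
reduces to two one-line inequalities (Lemma~\ref{lem:chord}).

This termwise argument is our contribution, and the other ingredients have earlier sources.
Our proof of the first assertion is the hidden convexity argument of~\cite{VBR}, restricted
to two coordinates. The description of the embedding is standard; see Ng, Jordan and
Weiss~\cite{NJW} and von Luxburg~\cite{vL}. Subtracting an affine function from a convex
one is a classical device, and it is familiar in Independent Component Analysis that a
quadratic term in the contrast has no effect on whitened data (see, e.g.,
Hyv\"arinen~\cite{Hyv}).

Two further works are closely related. Belkin, Rademacher and Voss~\cite{BRV} enumerate the
maxima of more general orthogonally decomposable functions, but require twice
differentiable contrasts for which $g(\sqrt t)$ has slope zero at the origin. This excludes
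the absolute value and sigmoid contrasts recommended in~\cite{VBR}, where that slope is
$-\infty$. In factor analysis, Jennrich~\cite{Jen} used concave losses of squared loadings
to recover perfect simple structure. That work concerns a global optimum over rotations
rather than local optima over single directions.

Section~\ref{sec:bef} rules out spurious maxima in the general setting of basis recovery.
Section~\ref{sec:embedding} describes the three Laplacian embeddings together.
Section~\ref{sec:main} states and proves the main theorem. No cited result is used in any
proof.

\section{Basis Recovery and Strict Convexity}\label{sec:bef}

\emph{Notation.} We write $[k]=\{1,\dots,k\}$, $\sphere^{k-1}$ for the unit sphere of
$\R^k$, and $\NN(M)$ for the null space of a matrix $M$. Local maxima are taken relative to
the sphere, and need not be strict unless we say so.

\begin{defn}[\cite{VBR}]
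An \emph{orthogonal basis encoding function} (orthogonal BEF) is a function of the form
$F(\vu)=\sum_{j=1}^k g_j(\vu\cdot\vz_j)$, where $\vz_1,\dots,\vz_k$ is an orthonormal basis
of $\R^k$ and $g_j:\R\to\R$.
\end{defn}

\begin{assump}\label{as:convex}
For each $j$, both $t\mapsto g_j(\sqrt t)$ and $t\mapsto g_j(-\sqrt t)$ are strictly convex
on $[0,\infty)$.
\end{assump}

This is weaker than \cite[Assumption~3]{VBR}, which also requires convexity across the
origin. The next statement therefore contains \cite[Theorem~4]{VBR}, where the $g_j$ are in
addition continuously differentiable.

\begin{thm}\label{thm:bef}
Under Assumption~\ref{as:convex}, every local maximum of $F$ on $\sphere^{k-1}$ belongs to
$\{\pm\vz_1,\dots,\pm\vz_k\}$. If the $g_j$ are continuous, a local maximum exists.
\end{thm}

\begin{proof}
Use coordinates $u_j=\vu\cdot\vz_j$. A unit vector $\vu$ other than the $\pm\vz_j$ has two
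nonzero coordinates, say $u_1$ and $u_2$. For $0<|\epsilon|<\min(u_1^2,u_2^2)$, replace
them by $\sign(u_1)\sqrt{u_1^2+\epsilon}$ and $\sign(u_2)\sqrt{u_2^2-\epsilon}$ to obtain a
unit vector $\vu_\epsilon$. Strict convexity gives
\[
  F(\vu_\epsilon)+F(\vu_{-\epsilon})>2F(\vu).
\]
Since $\vu_{\pm\epsilon}\to\vu$ as $\epsilon\to0$, the point $\vu$ is not a local maximum.
Existence follows from compactness of the sphere.
\end{proof}

\section{The Three Spectral Embeddings}\label{sec:embedding}

Let $G$ be a graph on $[n]$ with a symmetric, nonnegative weight matrix $A=(a_{i\ell})$ and
connected components $\calS_1,\dots,\calS_k$. Let $D$ be the diagonal matrix of the degrees
$d_i=\sum_\ell a_{i\ell}$. Fix a Laplacian $\LL$ among
\[
  L=D-A,\qquad L_{\rw}=D^{-1}L,\qquad L_{\sym}=D^{-1/2}LD^{-1/2},
\]
where the last two require positive degrees. A \emph{spectral embedding} is a matrix
$X\in\R^{n\times k}$ with columns in $\NN(\LL)$ and $X^TX=nI$. Its rows
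$\vx_1^T,\dots,\vx_n^T$ are the embedded points. Give vertex $i$ the mass $m_i=d_i$ if
$\LL=L_{\sym}$ and $m_i=1$ otherwise, and write $m(\calS)=\sum_{i\in\calS}m_i$.

\begin{prop}\label{prop:rays}
For every spectral embedding there is an orthonormal basis $\vz_1,\dots,\vz_k$ of $\R^k$
with
\begin{equation}\label{eq:rays}
  \vx_i=\sqrt{n\,m_i/m(\calS_j)}\;\vz_j\qquad\text{for all } j\in[k],\ i\in\calS_j .
\end{equation}
\end{prop}

\begin{proof}
By the identity $\vy^TL\vy=\frac12\sum_{i,\ell}a_{i\ell}(y_i-y_\ell)^2$, the space $\NN(L)$
consists of the vectors that are constant on each component. Also $\NN(L_{\rw})=\NN(L)$ and
$\NN(L_{\sym})=D^{1/2}\NN(L)$. So an orthonormal basis of $\NN(\LL)$ is given by the
columns of the $n\times k$ matrix $B$ with $b_{ij}=\sqrt{m_i/m(\calS_j)}$ for $i\in\calS_j$
and $b_{ij}=0$ otherwise. Hence $X=\sqrt n\,BZ$ for a $k\times k$ matrix $Z$, which is
orthogonal because $X^TX=nI$. Take $\vz_j^T$ to be the $j$th row of $Z$.
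\end{proof}

\section{Basis Recovery for the Embedded Points}\label{sec:main}

From here on the masses may be arbitrary positive numbers, as in the most general setting
of~\cite{VBR}.

\begin{construction}\label{con:F}
Take a partition of $[n]$ into nonempty sets $\calS_1,\dots,\calS_k$, masses
$m_1,\dots,m_n>0$, and an orthonormal basis $\vz_1,\dots,\vz_k$ of $\R^k$. Define
$\vx_1,\dots,\vx_n$ by~\eqref{eq:rays}. Call $g:[0,\infty)\to\R$ \emph{admissible} if
$t\mapsto g(\sqrt t)$ is strictly convex on $[0,\infty)$, and for such $g$ put
\begin{equation}\label{eq:F}
  F_g(\vu)=\frac1n\sum_{i=1}^n g(|\vu\cdot\vx_i|),\qquad \vu\in\sphere^{k-1}.
\end{equation}
\end{construction}

\begin{thm}[Voss, Belkin and Rademacher]\label{thm:main}
In Construction~\ref{con:F}, the local maxima of $F_g$ are exactly
$\pm\vz_1,\dots,\pm\vz_k$, and all of them are strict. In particular, this holds for every
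spectral embedding of a graph with $k$ components by $L$, $L_{\rw}$ or $L_{\sym}$, with
$\vz_j$ the direction of the ray containing the image of the $j$th component.
\end{thm}

Together with Proposition~\ref{prop:rays}, this comprises Theorems~9, 17 and~18
of~\cite{VBR}. The contrast need not be differentiable, or even continuous at $0$.

\subsection{Maxima Structure via a Chord}

By~\eqref{eq:rays} we have $\sum_{i\in\calS_j}(\vu\cdot\vx_i)^2=n(\vu\cdot\vz_j)^2$.
Summing over $j$ shows that the points are \emph{isotropic}:
\begin{equation}\label{eq:iso}
  \frac1n\sum_{i=1}^n(\vu\cdot\vx_i)^2=1\qquad\text{for all }\vu\in\sphere^{k-1}.
\end{equation}

\begin{lem}\label{lem:chord}
Let $\vx_1,\dots,\vx_n\in\R^k$ be any points satisfying~\eqref{eq:iso}, and define $F_g$
by~\eqref{eq:F} with $g$ admissible. If $\vz$ is a unit vector and each $\vx_i$ is parallel
or orthogonal to $\vz$, then $\vz$ is a strict local maximum of $F_g$.
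\end{lem}

\begin{proof}
The set $\calS=\{i:\vz\cdot\vx_i\ne0\}$ is nonempty by~\eqref{eq:iso}. Let
$c=\min_{i\in\calS}\norm{\vx_i}^2>0$, and put $h(t)=g(\sqrt t)-\alpha-\beta t$, with
$\alpha$ and $\beta$ chosen so that $h(0)=h(c)=0$. Then $h$ is strictly convex, so $h\le0$
on $[0,c]$ and $h\ge0$ on $[c,\infty)$. By~\eqref{eq:iso},
\[
  F_g(\vu)=\alpha+\beta+\frac1n\sum_{i=1}^n h\big((\vu\cdot\vx_i)^2\big).
\]
Every unit vector $\vu\ne\vz$ close enough to $\vz$ satisfies
$\theta:=(\vu\cdot\vz)^2\in(0,1)$ and $(\vu\cdot\vx_i)^2\le c$ for all $i\notin\calS$. For
such $\vu$,
\begin{align*}
  i\notin\calS:\qquad h\big((\vu\cdot\vx_i)^2\big)
     &\le 0=h\big((\vz\cdot\vx_i)^2\big),\\
  i\in\calS:\qquad h\big((\vu\cdot\vx_i)^2\big)
     &=h\big(\theta\norm{\vx_i}^2\big)<\theta\,h\big(\norm{\vx_i}^2\big)
       \le h\big(\norm{\vx_i}^2\big)=h\big((\vz\cdot\vx_i)^2\big).
\end{align*}
The second line uses strict convexity with $h(0)=0$, and then $\norm{\vx_i}^2\ge c$.
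Summing over $i$ gives $F_g(\vu)<F_g(\vz)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $\pm\vz_j$ is a strict local maximum by Lemma~\ref{lem:chord}. There are no others by
Theorem~\ref{thm:bef}, since $F_g$ is the orthogonal BEF with
$g_j(s)=\frac1n\sum_{i\in\calS_j}g(\norm{\vx_i}\,|s|)$, and each
$t\mapsto g_j(\pm\sqrt t)$ is a nonempty sum of strictly convex functions. The statement
about Laplacians follows from Proposition~\ref{prop:rays}.
\end{proof}

\subsection{The Effect on Particular Contrasts}

Two examples show what the chord does. For $g(s)=s^4$, moving away from $\vz_j$ lowers the
terms of the $j$th cluster and raises terms of the others. For $g(s)=-s$ the reverse
happens. With $r=\sqrt c$, the proof replaces these contrasts by
\[
  s^2(s^2-r^2)\qquad\text{and}\qquad s(s-r)/r
\]
respectively. Both new contrasts have the same shape: they vanish at $0$, are negative on
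$(0,r)$, and increase on $[r,\infty)$. At $\vz_j$, each projection $|\vu\cdot\vx_i|$ either
equals $0$ or takes its largest possible value $\norm{\vx_i}\ge r$. In neither case can a
small movement improve its term.

Isotropy is what permits the replacement, and it cannot be dropped from
Lemma~\ref{lem:chord}. Take $\vx_1=(1,0)$, $\vx_2=(0,2)$ and the admissible contrast
$g(s)=s^2+s^4$. Then $2F_g(\vu)=2+u_2^2+17u_2^4$ on the unit circle, so the direction of
$\vx_1$ is a minimum.

\end{document}
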